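# Saturated Linear Recurrent Neural Networks with Maximum Stable Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many stationary configurations of a saturated linear network can be stable, and how much capacity their stability costs. If a network with $n$ cells and constant inputs has $c$ isolated stationary configurations, of which $s$ are stable, we prove that $c+4s\le(1+o(1))3^n$. The coefficient 4 is optimal, and the largest possible value of $s$ is $(\frac16+o(1))3^n$. For networks without inputs the largest value is also of order $3^n$.

## 1 Introduction

A recurrent network recalls a stored pattern by letting a corrupted copy evolve until it comes to rest. Only stable stationary configurations can be recalled in this way. Botelho [2] defined the capacity of a saturated linear network as its total number of stationary configurations. She showed that a finite capacity is at most $3^n-2^n+1$ for $n$ cells, and characterized the weights attaining this value. The stable configurations of her extremal networks are the $2^n-1$ nonzero vertices of the hypercube, an exponentially small part of the total. We ask whether this is forced: how many configurations can be made stable, and how much capacity must be given up in exchange?

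The usual multistability criteria also give $3^n$ equilibria with $2^n$ stable ones (cf. [3]). In the other direction, a count of fixed point indices shows that at most about half of the fixed points of a nondegenerate network are stable. This argument is used for threshold-linear networks in [4, Corollary 2.7]. For saturated linear cells it gives $(3^n+1)/2$, the best general upper bound we know of. Geneson [5] showed that stable fixed points of threshold-linear networks can have nested supports, a feature shared by our examples.

We allow constant inputs, so that both the model of [2] and the brain-state-in-a-box model [1] are included. Our main result is that the capacity $c$ and the number $s$ of stable configurations always satisfy
$$c+4s\le (1+o(1))\,3^n,\qquad 2s\le c+o(3^n).$$
No symmetry or nondegeneracy is assumed. An explicit network attains both bounds asymptotically. Hence the maximum of $s$ is asymptotically *one sixth* of the maximum capacity, and a network reaching it must give up two thirds of that capacity. Without inputs the same upper bounds hold, and we construct $8\cdot3^{n-4}-1$ stable configurations. In that case we determine the order of growth but not the constant.

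The constructions use two known devices. One is the triangular matrix of ones and twos from Murty's example for complementary pivoting [8]; see also the exponentially long Lasso paths in [7]. The other is a slow feedback cell acting as a washout filter [10]. The upper bound combines a new estimate on the edges of a hypercube with Kane's theorem on intersections of half-spaces [6].

## 2 Basic Definitions and Notation

Let $N=\{1,\dots,n\}$, $\mathcal H=[0,1]^n$ and $\sigma(t)=\min(1,\max(0,t))$. A network with connecting weights $W=[\omega_{ik}]$ and input $b\in\mathbb R^n$ evolves by
$$T(x)=\sigma(Wx+b),$$
where $\sigma$ acts on each coordinate. The model of [2] is the case $b=0$. Inputs arise there whenever some cells are held at 1.

Put $A=I-W$ and $g(x)=b-Ax$. A point $x\in\mathcal H$ is fixed if and only if, for every $i$,
$$g_i(x)\ \begin{cases}\le0&\text{if } x_i=0\\ =0&\text{if } 0<x_i<1\\ \ge 0&\text{if } x_i=1.\end{cases}\tag{1}$$
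For $R\subseteq N$ we write $x_R$ for the restriction of a vector and $A_R$ for a principal submatrix, with $\det A_\emptyset=1$. We abbreviate $R\cup\{i\}$ and $R\setminus\{i\}$ to $R+i$ and $R-i$. All implied constants are absolute.

**Definition 2.1** *A fixed point $x$ is **stable** if it is Lyapunov stable and attracts a neighborhood of $x$. The **capacity** $c(T)$ is the number of isolated fixed points. The **stable capacity** $s(T)$ is the number of stable ones.*

When there are finitely many fixed points, $c(T)$ is the capacity of [2]. Definition 4.1 of [2] mentions only attraction. We add the customary Lyapunov condition, and the upper bound uses it.

**Definition 2.2** *At a fixed point $x$, the sets of **free** and **critical** cells are*
$$S(x)=\{i:0<x_i<1\},\qquad D(x)=\{i\notin S(x):g_i(x)=0\}.$$
*Cells outside $S(x)$ are **saturated**. We say that $x$ **occupies** a word $w\in\{0,*,1\}^N$ if $g_i(x)=0$ whenever $w_i=*$, and $x_i=w_i$ otherwise.*

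Thus $x$ occupies $2^{|D(x)|}$ words. The one with asterisks exactly on $S(x)$ names the open face of $\mathcal H$ containing $x$.

**Lemma 2.1** *A word occupied by an isolated fixed point is occupied by no other fixed point. Moreover,*
$$\sum_{x\ \mathrm{isolated}}\Big|\,|S(x)|-\frac n3\Big|\le 3^n\sqrt n .$$

**Proof:** By (1), the fixed points occupying a given word form a convex set (cf. [2, Lemma 3.2]). This gives the first statement. The second follows because the number of asterisks in a uniformly random word has mean $n/3$ and variance $2n/9$. $\diamondsuit$

Near a fixed point we have $T(x+y)=x+L(y)$, where the *local map* $L$ is given by
$$L_i(y)=\begin{cases}(Wy)_i& i\in S(x)\\ \max((Wy)_i,0)& i\in D(x),\ x_i=0\\ \min((Wy)_i,0)& i\in D(x),\ x_i=1\\ 0&\text{otherwise.}\end{cases}$$
This map is continuous and positively homogeneous, and it determines whether $x$ is stable. The point $x$ is isolated exactly when $I-L$ vanishes only at 0. Its *index* is then the Brouwer degree of $I-L$ at 0.

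If $D(x)=\emptyset$, then $L$ is linear. In that case the index is the sign of $\det A_{S(x)}$, and $x$ is stable exactly when $W_{S(x)}$ has spectral radius less than 1.

**Lemma 2.2** *A stable fixed point $x$ has index 1. Suppose also that $|D(x)|\le1$ and that $R=S(x)\cup D(x)$ is nonempty. Then there is $i\in R$ with*
$$\det A_R>0\quad\text{and}\quad\det A_{R-i}>0 .$$
*If there is a critical cell, it can be taken as $i$.*

**Proof:** There is no $y\ne0$ with $L(y)=\lambda y$ and $\lambda\ge1$, since small multiples of $y$ would stay fixed or move away from 0. Hence $I-\tau L$, for $0\le\tau\le1$, vanishes only at 0, and the index is 1.

Suppose $D(x)=\emptyset$. The roots $\lambda_k$ of $p(\lambda)=\det(\lambda I-W_R)$ have real part less than 1. Thus $\det A_R=p(1)>0$, and
$$\sum_{i\in R}\det A_{R-i}=p'(1)=p(1)\sum_k\operatorname{Re}\frac1{1-\lambda_k}>0 .$$

Suppose $D(x)=\{i\}$, say with $x_i=0$; the other case is symmetric. Assume that $W_R$ or $W_{R-i}$ has a real eigenvalue $\lambda\ge1$, and extend a real eigenvector $y$ by zeros. Choose its sign so that $y_i\ge0$ in the first case and $(Wy)_i\le0$ in the second. Then $L(y)=\lambda y$, which is impossible. Both characteristic polynomials are therefore positive on $[1,\infty)$. $\diamondsuit$

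## 3 Networks with Large Stable Capacity

In both constructions the last cell responds slowly to a linear form $h$. When $h=0$, each of the other cells can rest at either saturated value or at an intermediate threshold. The feedback through $h$ stabilizes an even number of these intermediate states.

**Theorem 3.1** *For every $n\ge1$ there is a network with exactly $3^{n-1}$ fixed points, of which exactly $(3^{n-1}+1)/2$ are stable.*

**Proof:** Let $\varepsilon=5^{-n}$. For $i<n$, put $\omega_{ik}=-2\cdot3^{k-i}$ if $k>i$ and $\omega_{ik}=0$ otherwise. Put $\omega_{nk}=\delta_{nk}-\varepsilon3^{k-n}$ and $b=(\mathbf 1-W\mathbf 1)/2$, where $\mathbf 1$ is the vector of ones. In the coordinates $z=2x-\mathbf 1$, an update replaces $z$ by $Wz$ truncated to $[-1,1]^n$. Define
$$h(z)=\sum_{k=1}^n3^kz_k,\qquad\theta_i(z)=-2\sum_{k<i}3^{k-i}z_k .$$
Then $|\theta_i|<1$ on $[-1,1]^n$, and
$$(Wz)_i-z_i=z_i-\theta_i(z)-2\cdot3^{-i}h(z)\quad(i<n),\qquad (Wz)_n-z_n=-\varepsilon3^{-n}h(z).$$

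If $z_n=\pm1$, then $h(z)$ has the sign of $z_n$, and $z$ is not fixed. So at every fixed point cell $n$ is free and $h=0$. The remaining conditions become $z_i\in\{-1,\theta_i(z),1\}$ for $i<n$. These choices can be made successively, and each gives $|z_n|<1/2$ when $h=0$ is solved. There are thus $3^{n-1}$ fixed points, none with a critical cell.

Consider one whose free set $S$ has $p+1$ elements. After conjugation by $\operatorname{diag}(3^i)_{i\in S}$, the matrix $\lambda I-W_S$ becomes
$$\begin{bmatrix}\lambda&2&\cdots&2\\ &\ddots&\ddots&\vdots\\ 0&&\lambda&2\\ \varepsilon&\cdots&\varepsilon&\lambda-1+\varepsilon\end{bmatrix}.$$
Split the last row as $(0,\dots,0,\lambda-1)+\varepsilon(1,\dots,1)$. In the second resulting determinant, subtract twice the row of ones from every other row. Both determinants are then triangular, so the characteristic polynomial is
$$\chi(\lambda)=\lambda^p(\lambda-1)+\varepsilon(\lambda-2)^p .$$

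On $|\lambda|=1/2$ the first term has modulus at least $2^{-p}/2$ and the second at most $2^{-p}/5$. Hence $\chi(1/2)<0$, and by Rouché's theorem exactly $p$ roots lie inside this circle. Since $\chi(1)=(-1)^p\varepsilon$, the remaining root lies in $(1/2,1)$ for even $p$ and exceeds 1 for odd $p$. Exactly $(3^{n-1}+1)/2$ words of length $n-1$ have an even number of asterisks. $\diamondsuit$

**Example:** For $n=3$ we have
$$W=\begin{bmatrix}0&-6&-18\\0&0&-6\\-\varepsilon/9&-\varepsilon/3&1-\varepsilon\end{bmatrix}.$$
The stable points are $z=0$ and the four points $(z_1,z_2,-z_1/9-z_2/3)$ with $z_1,z_2=\pm1$. For $n=5$ there are 41 stable points, more than the 32 vertices of the hypercube.

The inputs can be replaced by three mutually inhibiting cells, at the cost of a constant factor.

**Theorem 3.2** *For every $n\ge4$ there is a network with $b=0$, finitely many fixed points, and $s(T)\ge8\cdot3^{n-4}-1$.*

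**Proof:** Let $m=n-4$ and $P=\{m+1,m+2,m+3\}$. Put $\gamma_i=20^{i-m-1}$ for $i\le m$ and $\gamma_i=1$ for $i\in P$. Define
$$h(x)=\sum_{k<n}\gamma_kx_k-4x_n,\qquad\theta_i(x)=\frac14\sum_{l\in P-i}x_l-\frac2{\gamma_i}\sum_{k<i,\ k\le m}\gamma_kx_k\quad(i<n).$$
The absolute values of the negative coefficients of $\theta_i$ sum to at most $2/19$. For a small $\varepsilon>0$, define $W$ by
$$(Wx)_i=2x_i-\theta_i(x)-\frac2{\gamma_i}h(x)\quad(i<n),\qquad(Wx)_n=x_n+\varepsilon h(x).$$

Take a word of length $n-1$ whose letters on $P$ include at least one 1 and at most one asterisk. On the corresponding closed face of $[0,1]^{n-1}$, all $\theta_i$ are at most $3/4$. Also $\theta_i\ge\frac14-\frac2{19}>0$ whenever the $i$-th letter is not 1. By Brouwer's theorem, the open face contains a point with $x_i=\theta_i(x)$ at every asterisk. Solving $h=0$ gives $0<x_n<1$. Now $g_i=x_i-\theta_i$ for $i<n$, so $x$ is a fixed point without critical cells.

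Let $S=S(x)$ and $|S|=p+1$. Since $|S\cap P|\le1$, at $\varepsilon=0$ the matrix $W_S$ is upper triangular with diagonal $(0,\dots,0,1)$. For small $\varepsilon$ it therefore has $p$ eigenvalues near 0 and one real eigenvalue near 1. Eliminating $h$ with the last row gives
$$\det A_S=4\varepsilon(-1)^p\det(I-\Theta),$$
where $\Theta$ is the coefficient matrix of the forms $\theta_i$ restricted to $S-n$. Its absolute row sums are at most $\frac34+\frac2{19}<1$, so $\det(I-\Theta)>0$. For even $p$ the eigenvalue near 1 is thus less than 1, and $x$ is stable.

One $\varepsilon$ serves all these words. On $P$ there are 7 admissible choices without an asterisk and 9 with one. The number of stable points obtained is
$$7\cdot\frac{3^m+1}2+9\cdot\frac{3^m-1}2=8\cdot3^m-1 .$$
They persist under small changes of $W$. We may therefore make all principal minors of $A$ nonzero, and then each open face contains at most one fixed point. $\diamondsuit$

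## 4 Networks with Maximum Stable Capacity

In this section $W$ and $b$ are arbitrary and $n\ge2$. In Theorem 3.1 the last cell uses only one of its three letters. Lemma 2.2 finds a cell playing a similar role at any stable point with no critical cells and at least one free cell. That cell may change from point to point. Our first lemma will show that nothing is gained by changing it.

**Lemma 4.1** *Let $r\ge1$, and let $\phi_1,\dots,\phi_r$ be affine functions on $\mathbb R^r$ with $\phi_i$ independent of $x_i$. Put*
$$\Gamma_i=\{x\in[0,1]^r:x_i=\sigma(\phi_i(x))\}.$$
*Call a vertex or an open edge of $[0,1]^r$ **marked** if it meets every $\Gamma_i$, possibly at different points. Then at most one third of the $(r+2)2^{r-1}$ vertices and edges are marked.*

**Proof:** We use two facts.

(a) A closed edge of direction $i$ meets $\Gamma_i$ in exactly one point.

(b) If an edge of direction $k\ne i$ meets $\Gamma_i$, then one of its endpoints lies in $\Gamma_i$. Indeed, on each of the facets $x_i=0$ and $x_i=1$, the set $\Gamma_i$ is cut out by one linear inequality.

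For a vertex $y$, let $d(y)$ be the number of marked edges at $y$. Let $e(y)$ be 1 if $y$ is marked and 0 otherwise. Write $\mathbb E$ for the average over vertices, and put $\mu=\mathbb Ed$, $\nu=\mathbb Ee$ and $t=\mu+2\nu$. There are $2^{r-1}t$ marked elements, so we must show that $t\le(r+2)/3$. For $r=1$ this is (a).

*Case 1. $2\le r\le4$.* We claim that a square face contains at most two marked elements. By (a), each closed side contains at most one. Three marked elements would therefore include two parallel edges, or consist of two adjacent edges and the opposite vertex. Name the directions of the square 1 and 2.

If both edges of direction 1 are marked, then $0<\phi_1<1$ on the square, and nothing else in it is marked. Suppose instead that the two edges at $(0,0)$ and the vertex $(1,1)$ are marked. By (a), neither $(0,0)$ nor $(0,1)$ lies in $\Gamma_1$, contrary to (b). This proves the claim.

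Averaging over squares gives $4\mu/r+4\nu\le2$. Hence $t\le\mu+r\nu\le r/2\le(r+2)/3$.

*Case 2. $r\ge5$.* Let $a(y)$ be the number of $i$ with $y\in\Gamma_i$. By (a),
$$a+d\le r,\qquad\mathbb E(2a+d)\le r.\tag{2}$$

At most $2^{q-1}\sqrt q$ edges of a $q$-cube have exactly one endpoint in a given half-space. We recall the standard argument (cf. [6]). After reflections, the set $U$ of vertices in the half-space is increasing. Writing $|y|$ for the number of ones in $y$, the number of such edges is
$$\sum_{y\in U}(2|y|-q)\le\frac12\sum_y\big|2|y|-q\big|\le2^{q-1}\sqrt q .$$

The sum $\sum_yd(y)(r-1-a(y))$ counts the choices of $(y,k,i)$ such that the edge of direction $k$ at $y$ is marked, $i\ne k$, and $y\notin\Gamma_i$. By (b), the other endpoint of that edge lies in $\Gamma_i$. Applying the preceding bound to the $2r$ facets gives
$$\mathbb E\big[d(r-1-a)\big]\le B,\qquad\text{where } B=\tfrac12r\sqrt{r-1}\ge r.\tag{3}$$

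At every vertex,
$$r(d+2e)^2\le(a+d)\big(d(r-a)+4e\big).$$
If $e=1$, this holds because $a=r$ and $d=0$. If $e=0$, it follows from $(a+d)(r-a)-rd=a(r-a-d)\ge0$. Take square roots and average. The Cauchy–Schwarz inequality, with (2) and (3), gives
$$2rt^2\le(r+\mu)(B+\mu+4\nu)=(r+t)(B+t)-2\nu(B-r)-4\nu^2\le(r+t)(B+t).$$

Suppose $t\ge t_0=(r+2)/3$. Then $2r\le(1+r/t_0)(1+B/t_0)$, which simplifies to
$$2(r+1)(r+2)\sqrt{r-1}\le3r(2r+1).$$
For $r=5,\dots,9$ the left side is at least $168,250,352,476,622$, while the right side is $165,234,315,408,513$. For $r\ge10$ the left side is at least $6(r+1)(r+2)$, which is again too large. Hence $t<t_0$. $\diamondsuit$

Next we group fixed points along segments. Two fixed points $x^0,x^1$ are *$j$-neighbors* if they have the same sets $S$ and $D$, satisfy $x^0_j=0$ and $x^1_j=1$, and agree outside $S+j$.

**Lemma 4.2** *Let $x^0,x^1$ be $j$-neighbors, one of them isolated. Then $j\notin D$, and the segment joining them contains a unique point $x^*$ with $g_j(x^*)=0$. This is a fixed point with free set $S+j$ and critical set $D$. All three points are isolated. The points $x^0,x^1$ have the same local map, and their index is the negative of the index of $x^*$.*

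**Proof:** The conditions (1) for $i\ne j$ hold along the segment. If $j\in D$, the whole segment is fixed, contrary to the hypothesis. So $g_j(x^0)<0<g_j(x^1)$, which gives $x^*$ with the stated free and critical sets. The two ends have the same local map $L$, so both are isolated. The local map $L^*$ at $x^*$ differs from $L$ only in that $L^*_j(y)=(Wy)_j$.

Put $u=x^1-x^0$ and $\kappa=g_j(x^1)-g_j(x^0)>0$. Then $u_j=1$ and $u$ vanishes outside $S+j$. Also $(Wu)_i=u_i$ for $i\in S\cup D$, and $(Wu)_j=1+\kappa$. Write vectors as $y+tu$ with $y_j=0$, and let $\Phi(y)=(y_i-L_i(y))_{i\ne j}$. Listing coordinate $j$ last, we obtain
$$(I-L)(y+tu)=(\Phi(y),\,t),\qquad(I-L^*)(y+tu)=(\Phi(y),\,-\kappa t-(Wy)_j).$$
Since $\Phi$ vanishes only at 0, the point $x^*$ is isolated. The linear homotopy from the second map to $(\Phi(y),-t)$ vanishes only at the origin, so the two degrees are opposite. $\diamondsuit$

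We call $(x^0,x^*,x^1)$ a *$j$-triple*. Any member determines the open faces of the other two. By Lemma 2.1, a point therefore belongs to at most one $j$-triple. By Lemmas 2.2 and 4.2, the stable members of a triple are either both ends, or the middle point alone, or none.

Let $\alpha_j$ be the number of $j$-triples, and $\beta_j$ the number of those with a stable member.

**Lemma 4.3** *For every $j$ we have $\alpha_j+2\beta_j\le3^{n-1}+2^n$.*

**Proof:** Say that a triple occupies $w\in\{0,*,1\}^{N-j}$ if $x^0$ occupies $w$ with the letter 0 inserted at $j$. A triple occupies $2^{|D|}$ words, and different triples occupy different words. We shall partition some of the words into blocks to which Lemma 4.1 applies.

For each $R\subseteq N-j$ for which it is possible, choose $i\in R$ such that
$$\det A_R\,\det A_{R-i}>0\quad\text{or}\quad\det A_{R+j}\,\det A_{R+j-i}>0.\tag{4}$$
Call $R-i$ the *parent* of $R$, and $R$ a *child* of $R-i$.

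We form disjoint *families* of sets as follows. Among the unassigned sets that have a parent, take one of largest size, and let $C$ be its parent. Make a family from $C$ and all its unassigned children, and repeat. The set $C$ is always unassigned when it is needed. It was not used as a parent, because one of its children remains. It was not used as a child, because all children used so far are larger than $C$. At the end, every set with a parent belongs to a family.

Call a word *covered* if its set of asterisks belongs to a family. Fix a family $\{C\}\cup\{C+i:i\in J\}$ and fix letters $v$, all 0 or 1, on $(N-j)\setminus(C\cup J)$. The words of this family with these letters form a *block*. They correspond to the vertices and edges of $[0,1]^J$. The blocks partition the covered words.

We now define the functions $\phi_i$ for a block. For $i\in J$, condition (4) provides a set $C_i\in\{C,\,C+j\}$ with
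$$\kappa_i=\det A_{C_i+i}/\det A_{C_i}>0 .$$
Set $x=v$ on $(N-j)\setminus(C\cup J)$, and also set $x_j=0$ if $C_i=C$. Solve $g_{C_i}(x)=0$ for $x_{C_i}$ in terms of $x_J$, and substitute in $g_i$. Schur's determinant formula gives
$$g_i=\kappa_i\big(\phi_i(x_J)-x_i\big),\tag{5}$$
where $\phi_i$ is affine and independent of $x_i$.

Suppose a triple occupies a word of the block. Then $x^0_J$ and $x^*_J$ lie in the same vertex or open edge $F$ of $[0,1]^J$. The triple occupies the word corresponding to $F$, so different triples give different $F$. For each $i\in J$, equation (5) holds at $x^0$ if $C_i=C$, and at $x^*$ otherwise. By (1), that point satisfies $x_i=\sigma(\phi_i(x_J))$. Hence $F$ is marked.

Let $K$ be the number of triples that occupy a covered word. Lemma 4.1 shows that there are at least $3K$ covered words.

Consider now a triple that has a stable member and occupies no covered word. We claim that either $|D|\ge2$ or $R=S\cup D$ is empty. Assume otherwise. If $x^0$ is stable, Lemma 2.2 gives the first alternative in (4). If $x^*$ is stable, it gives $i\in R+j$ with $\det A_{R+j}>0$ and $\det A_{R+j-i}>0$. Here we may assume $i\ne j$. For $D\ne\emptyset$ we take $i\in D$, and for $D=\emptyset$ Lemma 4.2 shows that $\det A_{R+j}$ and $\det A_R$ have opposite signs. In either case $R$ has a parent. The occupied word with asterisks on $R$ is then covered, a contradiction.

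Give each triple weight 3 if it has a stable member and weight 1 otherwise. The total weight is $\alpha_j+2\beta_j$. The $K$ triples above weigh no more than the number of covered words. Every other triple occupies at least as many uncovered words as its weight, unless $R=\emptyset$. There are at most $2^{n-1}$ triples with $R=\emptyset$, and each has an excess of at most 2. There are $3^{n-1}$ words in all, which proves the lemma. $\diamondsuit$

It remains to show that triples account for nearly all fixed points. We use the following theorem of Kane [6, Theorem 1].

*If $P$ is the intersection of $\{0,1\}^q$ with at most $M$ half-spaces, where $M\ge2$, then $O(2^q\sqrt{q\log M})$ edges of the cube have exactly one endpoint in $P$.*

**Lemma 4.4** *There are $O(3^n\sqrt n\log^2n)$ pairs $(x,j)$ such that $x$ is an isolated fixed point, $j\notin S(x)$, and $x$ belongs to no $j$-triple.*

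**Proof:** Let $k=\lceil\log_2n\rceil$. By Lemma 2.1, at most $3^n/n$ isolated points have $|D(x)|>k$. They contribute at most $3^n$ pairs. Call the remaining pairs in the statement *bad*.

Fix a set $S$ occurring as $S(x)$ in a bad pair. Then $\dim\ker A_S\le k$. Otherwise some $y\ne0$ supported on $S$ would satisfy $(Ay)_i=0$ for all $i\in S\cup D(x)$, and $x+ty$ would be fixed for all small $t$.

For $Y\subseteq N\setminus S$, let $P_Y$ be the set of $v\in\{0,1\}^{N\setminus S}$ for which some fixed point $x$ has
$$S(x)=S,\qquad x_{N\setminus S}=v,\qquad D(x)\cap Y=\emptyset .$$
Choose $\Lambda$ larger than every $|g_i|$ on $\mathcal H$. Then $v\in P_Y$ exactly when the following system in $x_S$, with $x_{N\setminus S}=v$, is solvable:
$$g_i=0,\quad0<x_i<1\quad(i\in S),\qquad\Lambda(v_i-1)\le g_i\le\Lambda v_i\quad(i\notin S),$$
the last inequalities being strict for $i\in Y$. The equations eliminate all but at most $k$ unknowns. We are left with at most $4n$ inequalities, whose constant terms are affine in $v$ and whose other coefficients do not depend on $v$.

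By Motzkin's transposition theorem [9, Chapter 7], such a system is solvable if and only if every nonnegative combination that cancels the unknowns is a true inequality. A combination is strict if it involves a strict inequality. It suffices to test the extreme rays of the cone of these combinations. An extreme ray involves at most $k+1$ inequalities and is determined by which ones it involves. So $P_Y$ is cut out by at most $(4n)^{k+1}$ half-spaces. By Kane's theorem, the number of edges with exactly one endpoint in $P_Y$ is
$$O\big(2^{n-|S|}\sqrt n\log n\big).\tag{6}$$

Now choose $Y$ at random, including each cell of $N\setminus S$ independently with probability $\rho=1/(k+1)$. Let $(x,j)$ be a bad pair with $S(x)=S$. Put $v=x_{N\setminus S}$, and obtain $v'$ from $v$ by changing coordinate $j$. We claim that $P_Y$ contains exactly one of $v,v'$ with probability at least
$$\rho(1-\rho)^k\ge\frac1{3(k+1)} .$$

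By Lemma 2.1, $v\in P_Y$ exactly when $Y\cap D(x)=\emptyset$. The claim is thus clear if the open face given by $(S,v')$ has no fixed point. Otherwise the fixed points in that face form a convex set, on which no $g_i$ changes sign. Averaging finitely many of them gives one, $x'$, whose critical set is contained in those of all the others. Then $v'\in P_Y$ exactly when $Y\cap D(x')=\emptyset$.

Since the pair is bad, Lemma 4.2 gives $D(x')\ne D(x)$. If there is $i\in D(x')\setminus D(x)$, use the event that $Y$ contains $i$ and misses $D(x)$. If not, take $i\in D(x)\setminus D(x')$ and use the event $Y\cap D(x)=\{i\}$. This proves the claim.

For the given $S$, a bad pair is determined by $(v,j)$. Taking expectations in (6) bounds the number of these pairs by $O(2^{n-|S|}\sqrt n\log^2n)$. Finally, $\sum_S2^{n-|S|}=3^n$. $\diamondsuit$

**Theorem 4.1** *Every saturated linear network with $n\ge2$ cells and constant inputs satisfies*
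$$c(T)+4s(T)\le3^n+O\!\left(\frac{3^n\log^2n}{\sqrt n}\right),\qquad2s(T)\le c(T)+O\!\left(\frac{3^n\log^2n}{\sqrt n}\right).$$

**Proof:** Write $c=c(T)$, $s=s(T)$ and $E=3^n\sqrt n\log^2n$. Consider the pairs $(x,j)$ with $x$ an isolated fixed point. By Lemma 2.1, cell $j$ is free in $nc/3+O(E)$ of them and saturated in $2nc/3+O(E)$.

Call a pair *good* if $x$ belongs to a $j$-triple. There are $\sum_j\alpha_j$ good pairs of the first kind and $2\sum_j\alpha_j$ of the second. Lemma 4.4 gives
$$\sum_j\alpha_j=\frac{nc}3+O(E).$$
It follows that all but $O(E)$ pairs of *either* kind are good.

Now restrict to stable $x$ and apply Lemma 2.1 again. There are $ns/3+O(E)$ good pairs with $j$ free, and hence that many triples with a stable middle point. There are $2ns/3+O(E)$ good pairs with $j$ saturated, and hence $ns/3+O(E)$ triples with stable ends. No triple is of both types, so
$$\sum_j\beta_j=\frac{2ns}3+O(E).$$
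Summing Lemma 4.3 over $j$ and dividing by $n/3$ gives the first inequality. Summing $\beta_j\le\alpha_j$ gives the second. $\diamondsuit$

**Theorem 4.2** *The maximum stable capacity of a network with $n$ cells and constant inputs is*
$$\left(\frac16+O\!\left(\frac{\log^2n}{\sqrt n}\right)\right)3^n .$$
*Networks with $s(T)=(\frac16+o(1))3^n$ have $c(T)=(\frac13+o(1))3^n$. For $b=0$ and $n\ge4$, the maximum stable capacity lies between $\frac8{81}3^n-1$ and $(\frac16+o(1))3^n$.*

**Proof:** Adding the inequalities of Theorem 4.1 gives the upper bounds. Theorems 3.1 and 3.2 give the lower bounds. The statement about $c(T)$ follows from $2s-o(3^n)\le c\le3^n-4s+o(3^n)$. $\diamondsuit$

### 4.1 Overall Picture

Theorem 4.1 implies every linear inequality between $c/3^n$ and $s/3^n$ that holds as $n\to\infty$, given that $s\ge0$. Indeed, it places all limit points of $(c/3^n,s/3^n)$ in the triangle with vertices
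$$(0,0),\qquad(1,0),\qquad(\tfrac13,\tfrac16).$$
The first vertex is attained by $W=0$, the second by $W=3I$ and $b=-\mathbf 1$, and the third by Theorem 3.1. So this triangle is the convex hull of the limit points. In particular, the scarcity of stable configurations observed in [2] is forced: networks of capacity $(1-o(1))3^n$ have only $o(3^n)$ stable fixed points.

The same results hold for the continuous time model $\dot x=-x+T(x)$, which has the same stationary points. Stability is again determined by $L$. It again excludes $L(y)=\lambda y$ with $y\ne0$ and $\lambda\ge1$, and for $D(x)=\emptyset$ it means that the eigenvalues of $W_{S(x)}$ have real part less than 1. The upper bound uses nothing else about stability, and the eigenvalue computations of Section 3 give the same counts.

For networks without inputs, the best constant between $8/81$ and $1/6$ remains open.
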